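# The Sharp Uncertainty Principle for Learning with Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower bound on the prioritized risk can be read as an uncertainty principle between a learner's prior and its risk, but the constant in this principle depends on the prior. We ask for the best constant that holds for *all* normalized priors. For regular parametric models, we find its exact asymptotics and the unique asymptotically optimal prior. The result applies when the inverse Fisher information has effective rank at least 3 (Euclidean loss) or at least 4 (squared loss), and to every norm of sufficiently large Dvoretzky dimension. Equivalently, the classical information bound holds for the *harmonic mean* of the risk function, whereas the Hájek–Le Cam and van Trees bounds control its maximum and its arithmetic mean. Some condition of this kind is necessary, since rapidly oscillating priors can otherwise beat every fixed continuous prior by an arbitrarily large factor. For location problems with Euclidean loss, the uniform prior is asymptotically optimal for every bounded isotropic noise if and only if the dimension is at least three.

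## 1. Introduction

We study how much a learner can gain from the best possible choice of prior information. Majumdar (2023) introduced the *prioritized risk* $\inf_\sigma\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)$, which weights the risk of a learner $\sigma$ by a prior $\pi$. That work likens a lower bound on this quantity to Heisenberg's uncertainty principle, since prior and risk cannot have a small product everywhere. Heisenberg's constant, however, is the same for every state, while bounds on the prioritized risk are derived one prior at a time. Is there a constant that works for every prior of total mass one? If so, what is it, and which prior attains it?

Classical asymptotic theory does not settle this. It treats a fixed prior as the sample size $n$ grows, whereas here the prior may depend on $n$. It may oscillate at the statistical resolution $n^{-1/2}$, or concentrate on a much finer set. The learner can then be superefficient where the prior is large and pay almost nothing for being poor elsewhere. We show that this strategy succeeds in some problems of low effective dimension, and that it gains nothing asymptotically once the effective dimension is large enough.

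**Statement of contributions.**

- We define the *uncertainty constant* of a learning problem and show that its reciprocal is the largest possible value of $\int d\theta/\mathcal R(\sigma,\theta)$. Under a mild covering condition, the constant for the loss $\|\cdot\|^p$ on $\mathbb R^d$ is positive exactly when $d>p$ (Sec. 3).
- We prove an asymptotically exact finite-sample bound for isotropic location problems with $d\ge p+2$. We extend the key inequality to anisotropic Gaussian noise and to arbitrary norms, and we give counterexamples in low effective dimension (Sec. 4).
- We determine the constant and the optimal prior in regular models (Sec. 5). For example, if $\operatorname{tr}I_\theta^{-1}\ge4\|I_\theta^{-1}\|_{\rm op}$ throughout $\Theta$, then every sequence of estimators satisfies
$$\limsup_{n\to\infty}\int_\Theta\frac{d\theta}{n\,\mathbb E_\theta|\hat\theta_n-\theta|^2}\le\int_\Theta\frac{d\theta}{\operatorname{tr}I_\theta^{-1}}.$$
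- We apply the results to Bernoulli means, logistic regression and Gaussian means (Sec. 6).

## 2. Background: prioritized risk and the information bound

Let $\Theta\subset\mathbb R^d$ be nonempty, bounded and open, and let $P_\theta$ depend measurably on $\theta\in\Theta$. We write $|\cdot|$ for both Euclidean length and volume. A learner $\sigma$ is a measurable map from $n$ i.i.d. observations to $\mathbb R^d$. Fix a norm $\|\cdot\|$ and $p\ge1$, and set $\ell(w)=\|w\|^p$.

**Prioritized risk.** The risk of $\sigma$ is $\mathcal R(\sigma,\theta)=\mathbb E_\theta\,\ell(\sigma(X_1^n)-\theta)$. For $\pi:\Theta\to(0,\infty)$, the prioritized risk is
$$\mathcal R_{\rm prior}(\pi)=\inf_\sigma\sup_{\theta\in\Theta}\pi(\theta)\mathcal R(\sigma,\theta).$$

**Regular models.** We call a dominated model *regular* if two conditions hold.

1. It is differentiable in quadratic mean at every $\theta$, with jointly measurable densities and scores $s_\theta$, and its Fisher information $I_\theta$ is continuous and nonsingular.
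2. The Hellinger distance between $P_\theta$ and $P_{\theta'}$ is at most a constant times $|\theta-\theta'|$.

For a regular model, define
$$m(\theta)=\mathbb E\,\ell\big(N(0,I_\theta^{-1})\big),\qquad J=\int_\Theta\frac{d\theta}{m(\theta)},\qquad\pi^\star(\theta)=\frac1{J\,m(\theta)}.$$
The second condition bounds $I_\theta$, so $J<\infty$. A sequence of learners is *efficient* if $n^{p/2}\mathcal R(\sigma_n,\theta)\to m(\theta)$ for almost every $\theta$. Maximum likelihood is efficient under standard conditions (Ibragimov and Has'minskii, 1981).

For a *fixed* continuous density $\pi$, the local asymptotic minimax theorem (Hájek, 1972) gives
$$\liminf_n n^{p/2}\mathcal R_{\rm prior}(\pi)\ge\sup_\theta\pi(\theta)m(\theta)\ge1/J.\tag{1}$$
The issue is whether (1) survives when the infimum over $\pi$ is taken before the limit.

## 3. The uncertainty constant

### 3.1. Definition

**Definition 3.1 (Uncertainty constant).** The uncertainty constant of a learning problem is
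$$\mathcal U_n=\inf\Big\{\mathcal R_{\rm prior}(\pi):\ \pi>0,\ \int_\Theta\pi(\theta)\,d\theta=1\Big\}.$$

It is the largest number such that $\sup_\theta\pi(\theta)\mathcal R(\sigma,\theta)\ge\mathcal U_n$ for every normalized prior and every learner. Proofs of the results below are in Appendix A.

### 3.2. Implications for learners

**Proposition 3.2 (Total precision).** We have
$$\frac1{\mathcal U_n}=\sup_\sigma\int_\Theta\frac{d\theta}{\mathcal R(\sigma,\theta)}.$$

An uncertainty principle for all priors therefore limits the total precision $\int1/\mathcal R$ of a learner. Equivalently, it bounds the harmonic mean of the risk from below. This mean is very sensitive to small values of the risk and barely sensitive to large ones. The familiar fact that superefficiency at one point forces a large risk nearby does not by itself control it.

### 3.3. Implications for learning problems

**Proposition 3.3 (Existence of an uncertainty principle).** If $d\le p$, then $\mathcal U_n=0$.

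Now suppose $d>p$, and that $\Theta$ is covered by $N$ sets within each of which $\|P_\theta^n-P_{\theta'}^n\|_{\rm TV}\le1/2$. Let $v$ be the volume of the unit ball of $\|\cdot\|$. Then every learner satisfies
$$\big|\{\theta:\mathcal R(\sigma,\theta)\le r^p\}\big|\le Nv(4r)^d\qquad(r>0),\tag{2}$$
and
$$\mathcal U_n\ge\frac{1-p/d}{4^p|\Theta|}\Big(\frac{|\Theta|}{Nv}\Big)^{p/d}.$$

In a regular model one can take $N=O(n^{d/2})$, so $\mathcal U_n$ is at least of order $n^{-p/2}$ when $d>p$. The rest of the paper concerns the exact constant.

## 4. Lower bounds on the uncertainty constant: location problems

We begin with a single observation $X=\theta+Z$, where $m=\mathbb E\,\ell(Z)\in(0,\infty)$. The uniform prior and the learner $\sigma(x)=x$ give $\mathcal U_1\le m/|\Theta|$.

### 4.1. Reduction from learners to constant shifts

Write $\sigma(x)=x+g(x)$, so that the error is $W=Z+g(X)$. At fixed $\theta$, the error may depend on the noise in an arbitrary way. At fixed $x$, it is a constant shift of the noise. The following definition connects these two descriptions.

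**Definition 4.1 (Certificate).** A Borel function $F:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ is a *certificate* for the law of $Z$ and the loss $\ell$ if:

- **(C1)** $1/\mathbb E\,\ell(W)\le\mathbb EF(Z,W)$ for every random vector $W$ coupled with $Z$;
- **(C2)** $\mathbb EF(Z,Z+g)\le1/m$ for every $g\in\mathbb R^d$.

The certificate is *strict* if the inequality in (C2) is strict for every $g\ne0$.

Condition (C1) bounds the precision at each $\theta$ by an expectation over the data. We can then exchange the integrals over $\theta$ and $x$ and apply (C2), which involves neither the learner nor the prior.

### 4.2. The shell theorem for isotropic noise

For the Euclidean norm we use
$$F(z,w)=\frac{|z|^{2p}}{m^2|w|^p},\qquad F(0,\cdot)=0.\tag{3}$$
Here (C1) is the Cauchy–Schwarz inequality. For isotropic noise and $d\ge p+2$, (C2) follows from Newton's shell theorem. Let $\Theta_r$ denote the closed $r$-neighborhood of $\Theta$.

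**Theorem 4.2 (Isotropic noise).** Let $\ell(w)=|w|^p$, let $Z$ be spherically symmetric, and suppose $d\ge p+2$. Then
$$\frac{m^2}{\mathbb E\big[|Z|^p\,|\Theta_{|Z|}|\big]}\ \le\ \mathcal U_1\ \le\ \frac m{|\Theta|}.$$
Suppose also that $|\partial\Theta|=0$ and $\mathbb E|Z|^{p+d}<\infty$. Then, for the noise $\varepsilon Z$, the ratio of the two bounds tends to one as $\varepsilon\to0$.

### 4.3. Gaussian noise with general covariance and general norm

Regular models lead to Gaussian noise that is not isotropic for the loss, so the shell theorem no longer applies. The next theorem is our main technical result.

**Theorem 4.3 (Gaussian certificates).** Let $Z\sim N(0,\Sigma)$ with $\Sigma\succ0$. A strict certificate exists in each of the following cases.

- **(a)** The norm is Euclidean, $p\in\{1,2\}$, and $\operatorname{tr}\Sigma\ge(p+2)\|\Sigma\|_{\rm op}$.
- **(b)** The norm is arbitrary, $p=1$, and $\mathbb E\|Z\|\ge C_0\max_{|u|=1}\|\Sigma^{1/2}u\|$, where $C_0$ is a universal constant.

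The ratio $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$ is the effective rank of $\Sigma$. The square of $\mathbb E\|Z\|/\max_{|u|=1}\|\Sigma^{1/2}u\|$ is the Dvoretzky dimension. Our proof gives $C_0=2^{22}$, which we have not tried to optimize.

Part (a) uses (3). Part (b) uses a different certificate and the following strengthening of Anderson's inequality, which may be useful elsewhere.

**Lemma 4.4 (The mean controls the variance).** Let $f$ be a 1-Lipschitz norm on $\mathbb R^d$ and let $Z\sim N(0,I)$. For every $g$, the variable $Y=f(Z+g)-f(Z)$ satisfies
$$\operatorname{Var}Y\le4\min(\mathbb EY,1).$$

### 4.4. When oscillating priors win

**Proposition 4.5 (Counterexamples).** Let $\ell(w)=|w|^p$.

- **(a)** Let $d=2$ and $p=1$, and let the noise be uniform on the circle of radius $\varepsilon$. As $\varepsilon\to0$, the uniform prior has prioritized risk $(1+o(1))\varepsilon/|\Theta|$, but $\limsup|\Theta|\,\mathcal U_1/\varepsilon<1$.
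- **(b)** For every $d\ge2$, $p\in\{1,2\}$ and $\eta>0$, there is $\Sigma\succ0$ such that the model $N(\theta,\Sigma)$ has $\limsup_n n^{p/2}\mathcal U_n\le\eta/J$.
- **(c)** For $p=2$, the model $N(\theta,\Sigma)$ has $\limsup_n n\,\mathcal U_n<1/J$ whenever $\operatorname{tr}\Sigma<(4/e)\|\Sigma\|_{\rm op}$.

Consider Euclidean loss with $|\partial\Theta|=0$. Proposition 3.3, part (a) and Theorem 4.2 together show that the uniform prior is asymptotically optimal for every bounded isotropic noise **if and only if $d\ge3$**. Part (b) shows that, for anisotropic noise, no assumption on $d$ alone makes (1) uniform over priors.

## 5. A harmonic-mean information inequality for regular models

We now transfer the Gaussian certificates to general models. No regularity is required of the learners or the priors.

**Theorem 5.1 (Harmonic-mean information inequality).** Consider a regular model with $d>p$. Suppose that $N(0,I_\theta^{-1})$ has a strict certificate for almost every $\theta$, as it does under either condition of Theorem 4.3. Then, for every sequence of learners and every bounded continuous $\omega\ge0$,
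$$\limsup_{n\to\infty}\int_\Theta\frac{\omega(\theta)\,d\theta}{n^{p/2}\mathcal R(\sigma_n,\theta)}\le\int_\Theta\frac{\omega(\theta)\,d\theta}{m(\theta)}.\tag{4}$$
If the integrals with $\omega\equiv1$ converge to $J$, then $1/(n^{p/2}\mathcal R(\sigma_n,\cdot))\to1/m$ in $L^1(\Theta)$.

**Corollary 5.2 (Sharp constant and optimal prior).** Under the same assumptions, $\liminf_n n^{p/2}\mathcal U_n\ge1/J$. If an efficient sequence of learners exists, then
$$\lim_{n\to\infty}n^{p/2}\,\mathcal U_n=\frac1J.$$
Moreover, any normalized priors $\pi_n$ with $n^{p/2}\mathcal R_{\rm prior}(\pi_n)\to1/J$ converge to $\pi^\star$ in $L^1(\Theta)$.

**Remark 5.3 (Relationship to classical bounds).** The efficiency of a learner at $\theta$ is $m(\theta)/(n^{p/2}\mathcal R(\sigma_n,\theta))$. It can be arbitrarily large at individual points, and (4) says that its average is asymptotically at most one.

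For a continuous compactly supported density $\nu$, take $\omega=\nu m^2$ and apply Cauchy–Schwarz. This recovers the classical bound $\liminf n^{p/2}\int\nu\mathcal R\ge\int\nu m$. The classical bound does not imply (4), because it also holds in the models of Proposition 4.5(b), where (4) fails.

## 6. Examples

### 6.1. Bernoulli mean estimation

For one coin and absolute loss, the first example of Majumdar (2023), Proposition 3.3 gives $\mathcal U_n=0$. Any positive lower bound for that problem must depend on the prior.

Now take $d$ independent coins, $\Theta=(\alpha,1-\alpha)^d$, and squared loss. Here $I_\theta^{-1}=\operatorname{diag}(\theta_j(1-\theta_j))$ has effective rank at least $4\alpha(1-\alpha)d$, and the sample mean is efficient. If $\alpha(1-\alpha)d\ge1$, Corollary 5.2 gives
$$n\,\mathcal U_n\to\Big(\int_\Theta\frac{d\theta}{\sum_j\theta_j(1-\theta_j)}\Big)^{-1},\qquad\pi^\star(\theta)\propto\frac1{\sum_j\theta_j(1-\theta_j)}.$$

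### 6.2. Logistic regression

Let the covariates be i.i.d. uniform on $\{-1,1\}^d$, and let $\Theta$ be the open unit ball of $\ell_1$. The linear predictor lies in $[-1,1]$, so the model is regular and $4I\preceq I_\theta^{-1}\preceq5.1\,I$.

The maximum likelihood estimator over $\overline\Theta$ is asymptotically $N(0,I_\theta^{-1})$ after scaling. By strong convexity, its error is at most a constant times the length of the average score whenever the empirical second-moment matrix is at least $I/2$. That event fails with exponentially small probability, so the moments converge and the estimator is efficient.

Corollary 5.2 therefore applies to Euclidean loss for $d\ge4$. For the $\ell_1$ loss used by Majumdar (2023), we have $m(\theta)\ge d$ and $\max_{|u|=1}\|I_\theta^{-1/2}u\|_1\le\sqrt{5.1\,d}$. Theorem 4.3(b) then applies for all sufficiently large $d$, and
$$\pi^\star(\theta)\propto\Big(\sum_j\sqrt{(I_\theta^{-1})_{jj}}\Big)^{-1}.$$

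### 6.3. Gaussian means at a finite sample size

Let $P_\theta=N(\theta,I)$ with $d\ge4$, let $\Theta$ be a ball of radius $\rho$, and use squared loss. By the Rao–Blackwell theorem, it suffices to consider functions of the sample mean. Theorem 4.2 gives, for every $n$ and every learner,
$$\frac1{|\Theta|}\int_\Theta\frac{d/n}{\mathcal R(\sigma,\theta)}\,d\theta\le\frac1d\,\mathbb E\Big[|Z|^2\Big(1+\frac{|Z|}{\rho\sqrt n}\Big)^d\Big],\qquad Z\sim N(0,I).$$
The right side tends to one. It cannot be replaced by one at finite $n$, because the James–Stein estimator has risk below $d/n$ everywhere.

## 7. Related Work

**Prioritized risk.** The prioritized risk and its reading as an uncertainty principle are due to Majumdar (2023), who bounds it for a given prior by adapting the methods of Le Cam, Fano and Assouad. We know of no earlier study of its infimum over normalized priors.

**Information inequalities.** The local asymptotic minimax theorem (Hájek, 1972) bounds local maxima of the risk. The van Trees inequality (Gill and Levit, 1995) and its recent refinements (Gassiat and Stoltz, 2024; Young, 2026) bound its average under a sufficiently regular prior. These results need no condition on the effective dimension. Under such a condition, Theorem 5.1 strengthens their asymptotic conclusion with the same constant. One step of our proof adapts the almost-everywhere form of Hájek's convolution theorem (van der Vaart, 1998, Ch. 8), using the characteristic-function argument usually credited to Bickel.

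**Superefficiency.** Le Cam (1953) showed that asymptotic superefficiency is confined to a null set; see Vovk (2009) for the history. Vovk also uses a two-point argument like the one in Proposition 3.3. Rissanen (1986) and Barron and Hengartner (1998) give information-theoretic versions of Le Cam's result. Constrained risk inequalities (Brown and Low, 1996; Duchi and Ruan, 2018) quantify the cost of superefficiency at a point. Null-set and two-point statements hold on both sides of our thresholds, so they do not decide (4).

**Shrinkage estimation.** Superharmonic functions are a standard tool for *constructing* improved estimators (Stein, 1981). In particular, Brandwein and Strawderman (1991) exploit the superharmonicity of $|x|^{-2}$ for $d\ge4$ under spherical symmetry. An effective-rank condition for shrinkage appears in Bock (1975). We use related ingredients to bound what any estimator can achieve.

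**Gaussian measures and norms.** Theorem 4.3(b) relies on the small-ball estimate of Latała and Oleszkiewicz (2005). Klartag and Vershynin (2007) relate negative moments of norms to the Dvoretzky dimension, up to constant factors. Condition (C2) allows no constant factor, which is why Lemma 4.4 is needed. Kur and Bizeul (2026) discuss a different quantitative Anderson inequality, based on uniform convexity.

## 8. Discussion and conclusions

When the effective dimension is large enough, the tradeoff between prior and risk has a sharp constant that does not depend on the prior. The asymptotically optimal prior is unique, and it is inversely proportional to the efficient risk. In low effective dimension the constant can be much smaller, and when $d\le p$ it vanishes.

### 8.1. Future work

We have not determined the best thresholds for Gaussian noise. For squared loss, the smallest sufficient effective rank lies between $4/e$ and $4$. In particular, the isotropic Gaussian cases $(p,d)=(1,2)$ and $(2,3)$ remain open. Appendix B shows that $\liminf n^{p/2}\mathcal U_n$ is at least $0.82/J$ and $0.73/J$ in these two cases, against the upper bound $1/J$. It would also be interesting to identify the optimal priors when $\pi^\star$ is not optimal. Our counterexamples are periodic, but we do not know whether optimal priors must be.

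## Appendix A. Proofs

### Proof of Proposition 3.2

If $\pi\mathcal R(\sigma,\cdot)\le\beta$ with $\beta>0$, then $1=\int\pi\le\beta\int1/\mathcal R$. This gives $1/\mathcal U_n\le\sup_\sigma\int1/\mathcal R$.

Conversely, fix $\sigma$ and $\theta_0\in\Theta$. Replace the output of $\sigma$ by $\theta_0$ whenever it is farther than $2\operatorname{diam}\Theta$ from $\theta_0$, with distances measured in $\|\cdot\|$. This never increases the loss, and it makes $\mathcal R$ bounded. The density proportional to $\min(M,1/\mathcal R)$ is then positive, so $\mathcal U_n\le1/\int\min(M,1/\mathcal R)$. Let $M\to\infty$. ∎

### Proof of Proposition 3.3

If $d\le p$, the constant learner $\sigma\equiv\theta_0\in\Theta$ has $\int\|\theta-\theta_0\|^{-p}d\theta=\infty$, so $\mathcal U_n=0$.

For $\theta,\theta'$ in the same covering set, the triangle inequality gives
$$\mathbb E_\theta\|\sigma-\theta\|+\mathbb E_{\theta'}\|\sigma-\theta'\|\ge\|\theta-\theta'\|\big(1-\|P_\theta^n-P_{\theta'}^n\|_{\rm TV}\big)\ge\tfrac12\|\theta-\theta'\|.$$
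If both risks are at most $r^p$, Jensen's inequality gives $\|\theta-\theta'\|\le4r$. This proves (2).

Define $r_0$ by $Nv(4r_0)^d=|\Theta|$. Then
$$\int_\Theta\frac{d\theta}{\mathcal R}\le|\Theta|\int_0^\infty pr^{-p-1}\min\{1,(r/r_0)^d\}\,dr=\frac d{d-p}\,|\Theta|\,r_0^{-p}.$$
Proposition 3.2 completes the proof. ∎

### Proof of Theorem 4.2

Newton's shell theorem states that, for $d\ge3$, the average of $|z+g|^{2-d}$ over the sphere $|z|=r$ is $\max(r,|g|)^{2-d}$. Since $p\le d-2$, Jensen's inequality shows that the average of $|z+g|^{-p}$ is at most $r^{-p}$.

Let $g(x)=\sigma(x)-x$. Apply (C1) for the function (3), substitute $x=\theta+Z$, and note that $x-Z\in\Theta$ implies $x\in\Theta_{|Z|}$. This gives
$$m^2\int_\Theta\frac{d\theta}{\mathcal R}\le\int_\Theta\mathbb E\frac{|Z|^{2p}}{|Z+g(\theta+Z)|^p}\,d\theta\le\int_{\mathbb R^d}\mathbb E\Big[\frac{|Z|^{2p}}{|Z+g(x)|^p}\mathbf 1\{x\in\Theta_{|Z|}\}\Big]dx.$$
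Conditioning on $|Z|$ bounds the last expression by $\mathbb E[|Z|^p|\Theta_{|Z|}|]$. Proposition 3.2 gives the lower bound, and dominated convergence gives the final assertion. ∎

### Proof of Theorem 4.3(a)

We use (3), so we must show that $\mathbb E[|Z|^{2p}/|Z+g|^p]<\mathbb E|Z|^p$ for $g\ne0$. Rotate so that $\Sigma=\operatorname{diag}(\lambda_i)$. For $t>0$, put
$$b_i=\frac{t\lambda_i}{1+t\lambda_i},\qquad\tau=\sum_ib_i,\qquad A=\prod_i(1-b_i)^{1/2},\qquad q=\frac t2\sum_ig_i^2(1-b_i).$$
Weighting the law of $Z$ by $e^{-t|Z+g|^2/2}$ gives a measure of mass $Ae^{-q}$. After normalization, the $Z_i$ are independent normals with means $-b_ig_i$ and variances $b_i/t$. Write $\mathbb E_t$ for the corresponding expectation.

The hypothesis gives
$$\tau\ge\frac{t\operatorname{tr}\Sigma}{1+t\|\Sigma\|_{\rm op}}\ge(p+2)b_i\quad\text{for every }i.\tag{5}$$
Define $h_i=Ae^{-q}(1-b_i)^{-(p+2)/2}$. By (5),
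$$\frac d{dt}\log h_i=-\frac{\tau-(p+2)b_i}{2t}-q'(t)<0.$$
So $h_i$ is bounded and strictly decreasing as a function of $b=b_i\in(0,1)$. It follows that
$$\int_0^1h_i\,\psi\,db<0\tag{6}$$
for every continuous $\psi$ that has integral zero and changes sign once, from negative to positive. Below we substitute $t=b/(\lambda_i(1-b))$ in the $i$th term. All interchanges of integrals are justified because $d\ge p+2$.

*Case $p=1$.* We have $1/|w|=c\int_0^\infty t^{-1/2}e^{-t|w|^2/2}dt$ for a constant $c>0$. Applying this with $w=Z+g$ and with $w=Z$ gives
$$\mathbb E\frac{|Z|^2}{|Z+g|}-\mathbb E|Z|=c\int_0^\infty t^{-1/2}A\Big[e^{-q}\sum_ib_i^2g_i^2-(1-e^{-q})\frac\tau t\Big]dt.$$
By $1-e^{-q}\ge qe^{-q}$ and (5), this is at most
$$c\sum_ig_i^2\int_0^\infty t^{-1/2}Ae^{-q}\big[b_i^2-\tfrac32b_i(1-b_i)\big]dt=c\sum_i\frac{g_i^2}{\sqrt{\lambda_i}}\int_0^1h_i\big(\tfrac52b^{3/2}-\tfrac32b^{1/2}\big)db.$$
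The right side is negative by (6).

*Case $p=2$.* Put $W=Z+g$. We have
$$\frac{|Z|^4}{|W|^2}=2|Z|^2-|W|^2+\frac{(|W|^2-|Z|^2)^2}{|W|^2},\qquad\mathbb E|W|^2=\mathbb E|Z|^2+|g|^2.$$
Hence
$$\mathbb E\frac{|Z|^4}{|W|^2}-\mathbb E|Z|^2=\mathbb E\frac Q{|W|^2},\qquad Q=4(g\cdot Z)^2+2|g|^2\,g\cdot Z-|g|^2|Z|^2.$$
Using $(\sum b_ig_i^2)^2\le|g|^2\sum b_i^2g_i^2$, we find
$$\mathbb E_tQ\le|g|^2\sum_ig_i^2(3b_i^2-2b_i)+\frac1t\sum_ig_i^2(4b_i-\tau).\tag{7}$$
The last sum is nonpositive by (5). Since $1/|w|^2=\frac12\int_0^\infty e^{-t|w|^2/2}dt$, inequality (6) gives
$$\mathbb E\frac Q{|W|^2}\le\frac{|g|^2}2\sum_i\frac{g_i^2}{\lambda_i}\int_0^1h_i\,(3b^2-2b)\,db<0.\qquad∎$$

### Proof of Lemma 4.4

Let $f_t(y)=\mathbb Ef(y+\sqrt tZ)$. This function is convex, even and 1-Lipschitz. Gaussian integration by parts gives
$$\nabla^2f_t(y)=t^{-1/2}\,\mathbb E\big[\nabla f(y+\sqrt tZ)Z^\top\big]\preceq t^{-1/2}I.$$
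The standard inequality for convex functions with Lipschitz gradient (Nesterov, 2004, Thm. 2.1.5) then reads
$$|\nabla f_t(y+g)-\nabla f_t(y)|^2\le2t^{-1/2}\big[f_t(y+g)-f_t(y)-g\cdot\nabla f_t(y)\big].$$
At $y=\sqrt{1-t}\,Z$, the bracket has expectation $\mathbb EY$, because $\nabla f_t$ is odd. By Itô's isometry,
$$\operatorname{Var}Y=\int_0^1\mathbb E\big|\nabla f_t(\sqrt{1-t}\,Z+g)-\nabla f_t(\sqrt{1-t}\,Z)\big|^2dt\le\int_0^12t^{-1/2}\,\mathbb EY\,dt=4\,\mathbb EY.$$
The first integrand is also at most 4, so $\operatorname{Var}Y\le4$. ∎

### Proof of Theorem 4.3(b)

Change coordinates and rescale the loss. We may then assume that $Z\sim N(0,I)$, that the loss is a norm $f$ with Lipschitz constant 1, and that $m=\mathbb Ef(Z)\ge2^{22}$. The Poincaré inequality gives $\operatorname{Var}f(Z)\le1$, so the median $M$ of $f(Z)$ is at least $m/2$.

We use three known facts. Here $\gamma$ is the standard Gaussian measure.

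- *Latała and Oleszkiewicz (2005, Thm. 4):* $\mathbb P(f(Z)\le tM)\le\frac12(2t)^{M^2/4}$ for $t\in[0,1]$.
- *Anderson (1955):* $\mathbb P(f(Z+g)\le r)\le\mathbb P(f(Z)\le r)$ for all $g$ and $r$.
- *Prékopa (1973):* $\gamma((1-\eta)K+\eta K')\ge\gamma(K)^{1-\eta}\gamma(K')^\eta$ for convex $K,K'$ and $\eta\in(0,1)$.

Put $a=m/64$. Define $\phi(r)=1/r$ for $r\ge a$ and $\phi(r)=2/a-r/a^2$ for $r<a$. Then $\phi$ is positive and convex on $\mathbb R$, and $\phi'$ is $2a^{-3}$-Lipschitz. Our certificate is
$$F(z,w)=\phi\big(m+f(w)-f(z)\big)+\frac8{f(w)}\mathbf 1\Big\{f(w)\le\frac m{16},\ f(z)\ge\frac m2\Big\}.$$

*Verification of (C1).* Let $R=\mathbb Ef(W)$, which we may assume finite. If $R\ge a$, the first term has expectation at least $\phi(R)=1/R$, by Jensen's inequality.

If $R<a$, the events $\{f(W)\le4R\}$ and $\{f(Z)\ge m/2\}$ each have probability at least $3/4$. On their intersection the second term is at least $2/R$. Its expectation is therefore at least $1/R$.

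*Verification of (C2).* Fix $g$. Put $Y=f(Z+g)-f(Z)$, $\Delta=\mathbb EY$ and $\delta=\min(\Delta,1)$. By Lemma 4.4, $\Delta\ge0$. If $\Delta=0$, the lemma gives $f(z+g)=f(z)$ for all $z$, and hence $g=0$.

Taylor's theorem and Lemma 4.4 bound the first term:
$$\mathbb E\phi(m+Y)\le\frac1{m+\Delta}+\frac{\operatorname{Var}Y}{a^3}\le\frac1m-\frac\delta{2m^2}+\frac{2^{20}\delta}{m^3}.\tag{8}$$

The second term vanishes unless $f(g)\ge7m/16$, so assume this. Let $H(r)=\mathbb P(f(Z+g)\le r)$ and $k=m^2/1024$. We claim that
$$H(r)\le2\delta\,(4r/m)^k\qquad(0<r\le m/16).\tag{9}$$
The first two facts give $H(r)\le(4r/m)^{m^2/16}$, which proves (9) when $\Delta\ge1$.

Suppose instead that $\Delta<1$. Then $f(g)\le\mathbb Ef(Z+g)\le2m$. On the event $f(Z+g)\le m/8$ we have $f(Z)\ge5m/16$, so $Y\le-3m/16$. Chebyshev's inequality and Lemma 4.4 then give $H(m/8)\le\delta$.

Take $K=\{z:f(z+g)\le r\}$, $K'=\{z:f(z)\le2m\}$ and $\eta=1/64$. Then $\gamma(K')\ge1/2$. Every $z\in(1-\eta)K+\eta K'$ satisfies $f(z+g)\le r+4\eta m\le m/8$. Prékopa's inequality therefore gives $H(r)^{1-\eta}\le2\delta$. Hence $H(r)\le2\delta H(r)^\eta\le2\delta(4r/m)^k$, which proves (9).

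Set $r_1=m/16$. By (9), the second term of $F$ has expectation at most
$$8\Big(\frac{H(r_1)}{r_1}+\int_0^{r_1}\frac{H(r)}{r^2}dr\Big)\le\frac{512\,\delta\,4^{-k}}m.$$
Adding (8) gives
$$\mathbb EF(Z,Z+g)\le\frac1m-\delta\Big(\frac1{2m^2}-\frac{2^{20}}{m^3}-\frac{512\cdot4^{-k}}m\Big).$$
The bracket is positive for $m\ge2^{22}$, and $\delta>0$ for $g\ne0$. ∎

### Proof of Proposition 4.5

Suppose $\sigma(x)-x$ is periodic in the model $X=\theta+Z$ on $\mathbb R^d$. Then its risk $R$ is periodic. Under the noise $\varepsilon Z$, the learner $\varepsilon\sigma(x/\varepsilon)$ has risk $\varepsilon^pR(\theta/\varepsilon)$. The rescaled period cells contained in $\Theta$ have total volume tending to $|\Theta|$. By Proposition 3.2,
$$\limsup_{\varepsilon\to0}\varepsilon^{-p}|\Theta|\,\mathcal U_1\le1/\langle1/R\rangle,$$
where $\langle\cdot\rangle$ is the average over a period. In (b) and (c) we apply this to the sample mean, with $\varepsilon=n^{-1/2}$ and $J=|\Theta|/m$.

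**(a)** In this part $\pi$ denotes the circle constant. Let $\eta=1/10$. For each $a\in3\mathbb Z^2$, set $\sigma(x)=a$ on the annulus $\big||x-a|-1\big|\le\eta$. Elsewhere set $\sigma(x)=x$. Then $R(\theta)=|\theta-a|$ whenever $|\theta-a|\le\eta$.

Each annulus has area $4\pi\eta$, and $\mathbb E|Z+u|=4/\pi$ for unit vectors $u$. Substituting $x=\theta+Z$ gives
$$\int_{\rm cell}(R-1)\,d\theta=\int_{\rm cell}\big(\mathbb E|Z+\sigma(x)-x|-1\big)dx\le4\pi\eta\,(4/\pi-1+\eta).$$
The function $1/R+R-2$ is nonnegative, and its integral over the disc $|\theta-a|\le\eta$ is at least $2\pi\eta-2\pi\eta^2$. Subtracting,
$$\int_{\rm cell}(1/R-1)\,d\theta\ge(6\pi-16)\eta-6\pi\eta^2>0.$$

For the uniform prior, note that $\mathbb E|\varepsilon Z+g|\ge\varepsilon$ for every $g$, by convexity and symmetry. Integrate this over the points $x$ whose closed $\varepsilon$-ball lies in $\Theta$. We obtain $\int_\Theta\mathcal R\ge\varepsilon(|\Theta|-o(1))$ for every learner, so the minimax risk is $(1+o(1))\varepsilon$.

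**(b)** Take $\Sigma=\operatorname{diag}(1,s^2,\dots,s^2)$, so that $m\ge1/2$. Let $\sigma$ round the first coordinate to the nearest point of $2L\mathbb Z$ and leave the others unchanged. Then $|\sigma_1|\le2|X_1|\mathbf 1\{|X_1|\ge L\}$.

Put $\zeta=e^{-L^2/10}$. For $L$ large and then $s$ small, Minkowski's inequality and the Gaussian tail bound give
$$R^{1/p}\le|\theta_1|+\zeta\le1\qquad\text{for }|\theta_1|\le1/2.$$
Hence $\langle1/R\rangle\ge L^{-1}\log(1/(2\zeta))$, which tends to infinity with $L$.

**(c)** Rotate and rescale so that $\Sigma$ is diagonal with $\Sigma_{11}=\|\Sigma\|_{\rm op}=1$. Then $m=\operatorname{tr}\Sigma<4/e$. The learner $\sigma(x)=x+\eta\sin(x_1)e_1$ has risk
$$R=m+2\eta e^{-1/2}\cos\theta_1+\eta^2\,\mathbb E_\theta\sin^2X_1.$$
Therefore
$$\langle1/R\rangle=\frac1m+\frac{\eta^2}{2m^3}\Big(\frac4e-m\Big)+O(\eta^3),$$
which exceeds $1/m$ for small $\eta>0$. ∎

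### Proof of Theorem 5.1

Draw $\theta$ uniformly from $\Theta$, and then draw $X_1^n\sim P_\theta^n$. Define
$$Z_n=I_\theta^{-1}n^{-1/2}\sum_{i=1}^ns_\theta(X_i),\qquad W_n=\sqrt n(\sigma_n-\theta),\qquad T_n=\mathbb E[\ell(W_n)\mid\theta]=n^{p/2}\mathcal R(\sigma_n,\theta).$$

*Step 1: uniform integrability.* Squared Hellinger distance is subadditive over products, so $\|P_\theta^n-P_{\theta'}^n\|_{\rm TV}\le C\sqrt n|\theta-\theta'|$. Thus (2) holds with $N=O(n^{d/2})$, and $\mathbb P(T_n\le r^p)\le C'r^d$ uniformly in $n$. Since $d>p$, the variables $1/T_n$ are uniformly integrable.

*Step 2: a joint limit.* Every subsequence has a further subsequence along which $(\theta,T_n,Z_n,W_n)$ converges in law to some $(\theta,T,Z,W)$ in
$$\Theta\times[0,\infty]\times\mathbb R^d\times(\mathbb R^d\cup\{\infty\}).$$
Set $\ell(\infty)=\infty$. Set $G=W-Z$, with $G=\infty$ when $W=\infty$. We claim that:

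1. given $(\theta,T)$, the law of $Z$ is $N(0,I_\theta^{-1})$;
2. $\mathbb E[\ell(W)\mid\theta,T]\le T$;
3. given $\theta$, the variables $G$ and $Z$ are independent.

For claim 1, note that $T_n$ is a function of $\theta$. For bounded continuous $\psi$, the central limit theorem and dominated convergence give
$$\mathbb E\Big[\psi(\theta,T_n)\big(e^{iu\cdot Z_n}-e^{-u^\top I_\theta^{-1}u/2}\big)\Big]\to0.$$
Passing to the limit proves the claim.

For claim 2, let $\psi\ge0$ be continuous with compact support in $\Theta\times[0,\infty)$. Then
$$\mathbb E[\psi(\theta,T_n)(\ell(W_n)\wedge M)]\le\mathbb E[\psi(\theta,T_n)T_n].$$
Let $n\to\infty$ and then $M\to\infty$.

For claim 3, fix $h\in\mathbb R^d$, $\chi\in C_c(\Theta)$ and $\psi\in C_c(\mathbb R^d)$. Translating $\theta$ by $h/\sqrt n$ gives
$$\int\chi(\theta)\,\mathbb E_\theta\psi(W_n)\,d\theta=\int\chi(\theta)\,\mathbb E_{\theta+h/\sqrt n}\,\psi\big(\sqrt n(\sigma_n-\theta)-h\big)\,d\theta+o(1).$$
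Let $L_n$ be the likelihood ratio of $P^n_{\theta+h/\sqrt n}$ with respect to $P_\theta^n$, and let $\Lambda_h(\theta,z)=\exp(h^\top I_\theta z-h^\top I_\theta h/2)$. Differentiability in quadratic mean implies that $L_n-\Lambda_h(\theta,Z_n)\to0$ in $P_\theta^n$-probability (van der Vaart, 1998, Thm. 7.2).

Replacing $P^n_{\theta+h/\sqrt n}$ by $(L_n\wedge M)P_\theta^n$ changes the inner expectation by at most $\|\psi\|_\infty(1-\mathbb E_\theta[L_n\wedge M])$. Let $n\to\infty$ and then $M\to\infty$, using $\mathbb E[\Lambda_h(\theta,Z)\mid\theta]=1$. We obtain
$$\mathbb E[\chi(\theta)\psi(W)]=\mathbb E[\chi(\theta)\psi(W-h)\Lambda_h(\theta,Z)].$$
This is an equality of finite measures on $\Theta\times\mathbb R^d$. For almost every $\theta$, it follows that
$$\mathbb E[e^{iu\cdot W};W\ne\infty\mid\theta]=\mathbb E[e^{iu\cdot(W-h)}\Lambda_h(\theta,Z);W\ne\infty\mid\theta],$$
first for rational $u,h$, and then for all real $u,h$ by continuity.

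The right side is entire in $h$, because $Z$ is Gaussian given $\theta$. Substituting $h=iI_\theta^{-1}(v-u)$ yields
$$\mathbb E[e^{iu\cdot G+iv\cdot Z};G\ne\infty\mid\theta]=c_\theta(u)\,e^{-v^\top I_\theta^{-1}v/2},$$
where $c_\theta(u)$ does not depend on $v$. So on $\{G\ne\infty\}$ the conditional law of $(G,Z)$ is a product with second factor $N(0,I_\theta^{-1})$. By claim 1, the same holds on $\{G=\infty\}$. This proves claim 3.

*Step 3: applying the certificate.* Fix a value of $\theta$ for which the three claims hold conditionally and a strict certificate $F$ exists. Set $F(\cdot,\infty)=0$.

If $T<\infty$, claims 1 and 2 and (C1) give $1/T\le\mathbb E[F(Z,W)\mid\theta,T]$. This is trivial if $T=\infty$. Averaging over $T$, and using claim 3 and (C2), we get
$$\mathbb E[1/T\mid\theta]\le\mathbb E[F(Z,Z+G)\mid\theta]\le1/m(\theta).\tag{10}$$
By Step 1, $\mathbb E[\omega(\theta)/T_n]\to\mathbb E[\omega(\theta)/T]$ along the subsequence. This proves (4).

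*Step 4: equality.* If $\int1/T_n\to J$, then equality holds in (10) for almost every $\theta$. Strictness forces $G=0$ almost surely. Claims 1 and 2 then give $T\ge m(\theta)$, and equality in (10) gives $T=m(\theta)$.

This holds for every subsequential limit, and $m$ is continuous. Hence $1/T_n\to1/m$ in probability, and Step 1 upgrades this to convergence in $L^1$. ∎

### Proof of Corollary 5.2

The lower bound follows from Proposition 3.2 and Theorem 5.1. For an efficient sequence, Fatou's lemma gives $\liminf\int1/T_n\ge J$, which yields the matching upper bound.

Suppose now that $n^{p/2}\mathcal R_{\rm prior}(\pi_n)\to1/J$. Choose learners with $\beta_n=\sup_\theta\pi_nT_n\to1/J$. Then $\pi_n\le\beta_n/T_n$, so $\int1/T_n\ge1/\beta_n\to J$. By Theorem 5.1, $\beta_n/T_n\to\pi^\star$ in $L^1$. The nonnegative functions $\beta_n/T_n-\pi_n$ have integrals tending to zero, so $\pi_n\to\pi^\star$ in $L^1$. ∎

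## Appendix B. Isotropic Gaussian noise: the borderline dimension

Suppose that (C2) holds with $\kappa/m$ in place of $1/m$. Steps 1–3 in the proof of Theorem 5.1 then give $\liminf n^{p/2}\mathcal U_n\ge1/(\kappa J)$. We bound $\kappa$ for the function (3) when $\Sigma=I$ and $d=p+1$. In the notation of the proof of Theorem 4.3(a), all the $b_i$ equal $b$, and $q=xb$ with $x=|g|^2/2$.

For $(p,d)=(1,2)$,
$$\mathbb E\frac{|Z|^2}{|Z+g|}=c\int_0^1\frac{(2bq+2-2b)e^{-q}}{\sqrt{b(1-b)}}\,db=c\int_0^1\frac{(1+2q)e^{-q}}{\sqrt{b(1-b)}}\,db.$$
The two integrands differ by the derivative of $2\sqrt{b(1-b)}\,e^{-q}$. The last expression equals $m$ at $g=0$, and $(1+2q)e^{-q}\le2/\sqrt e$. So we may take $1/\kappa=\sqrt e/2>0.82$.

For $(p,d)=(2,3)$, inequality (7) is an equality, and
$$\mathbb E\frac{|Z|^4}{|Z+g|^2}=3+\int_0^1\frac{(6q^2-4xq+x-q)e^{-q}}{\sqrt{1-b}}\,db=\int_0^1\frac{(4q^2+4q+3)e^{-q}}{2\sqrt{1-b}}\,db.$$
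The second equality writes $3$ as the integral of the derivative of $-(3+4q)\sqrt{1-b}\,e^{-q}$. On $q\ge0$, the function $(4q^2+4q+3)e^{-q}$ is largest at $q=(1+\sqrt2)/2$, where it is below $4.09$. So we may take $1/\kappa=3/4.09>0.73$.
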